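# Pooling Limited Memory: An Accelerated Quasi-Newton Method for Distributed Multi-Agent Composite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a distributed quasi-Newton method whose global linear rate improves with the memory of the agents, and we show that this memory adds up across the network. Each of $m$ agents stores $O(c)$ vectors of dimension $d$. On smooth problems, the network attains the accelerated rate of the best "scalar plus rank $mc$" preconditioner of the total cost, although this preconditioner is unknown and too large for any one agent to store. The rate is therefore unaffected by $c$ outlying curvature directions at each agent, even if these directions are unrelated. With a nonsmooth regularizer, the same holds for rank $c$, and for rank $mc$ with an overhead that is only logarithmic in the condition number. The guarantee holds under random activation, requires only strong convexity and Lipschitz gradients, and does not depend on $d$.

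## 1. Introduction

Agents that fit a common model to private data face the problem
$$\min_{w\in\mathbb R^d}\ f(w)+g(w),\qquad f=\sum_{i=1}^m f_i. \tag{1}$$
The cost $f_i$ belongs to agent $i$ and is $m_f$-strongly convex and $M_f$-smooth. The regularizer $g$ is convex. Let $\kappa=M_f/m_f$.

Li, Voulgaris and Freris [1] solve (1) by an asynchronous ADMM in which each agent keeps $c$ L-BFGS pairs. Their main theorem gives the expected contraction factor $1-p_{\min}\delta/(1+\delta)$, where $p_{\min}$ is the smallest activation probability. Their bound gains nothing from increasing $c$, and $\delta$ never exceeds $\kappa^{-1/2}$. To our knowledge, later decentralized quasi-Newton methods [2]–[4] also have no global rate that improves with memory.

Under these assumptions, the best global rates belong to first-order methods. They take $O(\sqrt{\chi\kappa})$ rounds per digit of accuracy by gossip, where $\chi$ is the condition number of the network [5], [6]. On a spanning tree of depth $R$ they take $O(R\sqrt{\kappa_0(f)})$ rounds, where $\kappa_0(f)$ is the condition number of $f$ [5]. Composite and asynchronous versions retain the square root of a condition number [7], [8]. Rates that ignore outlying eigenvalues are known for quadratics [9] and under Lipschitz Hessians [10], [11]. Curvature can also be learned online, using $d^2$ memory [12].

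**Contributions**: (i) We replace the condition number in the optimal rates by the best condition number achievable with a scalar plus rank $k$ preconditioner, for any $k\le mc$. (ii) We give a secant update that keeps $2k$ vectors and competes with that preconditioner, with a dimension-free bound on its number of corrections. (iii) We show how agents can share the storage of these vectors. Distributed storage of L-BFGS history has been used for scalability [13]; here it yields a better rate. (iv) We show by example that rank $mc$ can be necessary, and that our start-up cost is nearly tight on paths for fixed $c$.

## 2. Preliminaries

### 2.1 Problem formulation

The agents form a connected undirected graph with maximum degree $d_{\max}$. As in [1], each agent is active at each iteration with probability at least $p_{\min}>0$, conditionally on the past. An active agent may read its buffer, evaluate one gradient, and broadcast $O(d)$ numbers to its neighbors. One agent $l$ can evaluate the Euclidean proximal maps of positive multiples of $g$. We take $c\ge1$ and work in exact arithmetic.

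Partition the agents into $n$ connected *pools* with sizes between $b$ and $b'$. Each pool has a head, which is the root of a tree of depth at most $R$ spanning the pool. Agent $l$ is the head of pool 1. The two extreme choices are singleton pools, which need no trees, and one pool containing every agent.

Let $F_a$ be the sum of the costs in pool $a$. It has constants $m_F=bm_f$ and $M_F=b'M_f$. Put $\kappa_F=M_F/m_F\le m\kappa$, which equals $\kappa$ for pools of equal size.

Two pools are adjacent if an edge joins them. Let $D$ be the diameter of the resulting graph. Let $E$ be its incidence matrix, scaled so that $L=E^\top E$ has norm one. Both matrices act blockwise. Problem (1) becomes
$$\min_{w\in\mathbb R^{nd}}\ \Psi(w):=\sum_{a=1}^nF_a(w_a)+g(w_1)\quad\text{s.t.}\quad Ew=0. \tag{2}$$

If $g=0$, let $1/\chi$ be the smallest positive eigenvalue of $L$. Otherwise, let $1/\chi$ be the smallest eigenvalue of $L$ with its first row and column deleted. For $n=1$, set $E=0$, $D=0$ and $\chi=1$. We write $|\cdot|$ for the Euclidean norm and $|x|_B^2=x^\top Bx$.

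### 2.2 Limited-memory curvature models

An L-BFGS matrix is a multiple of the identity plus a matrix of low rank. This suggests the following benchmark.

*Definition.* The number $\kappa_k(F_1,\dots,F_n)$ is the least $K\ge1$ for which there are $\mu>0$ and $Q\succ0$ such that $\operatorname{rank}(Q-\mu I)\le k$ and
$$F_a-\tfrac12|\cdot|_Q^2\quad\text{and}\quad\tfrac K2|\cdot|_Q^2-F_a\quad\text{are convex for every }a.$$

For the pool costs we abbreviate this number to $\kappa_k$. It is nonincreasing in $k$, and $\kappa_0\le\kappa_F$. We may take $\mu$ to be an eigenvalue of $Q$, and the minimum is attained by compactness. Adding the optimal matrices of the individual agents gives
$$\kappa_{mc}(f)\le\max_i\kappa_c(f_i). \tag{3}$$

We maintain $B\succ0$ with $\operatorname{rank}(B-\gamma I)\le2k$. The *secant pair* of $F_a$ at points $x,x'$ is $s=x-x'$, $q=\nabla F_a(x)-\nabla F_a(x')$. Given $\nu\in(0,1]$, the pair *passes* if
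$$\nu\,s^\top Bs\le q^\top s\le s^\top Bs. \tag{4}$$
Only a failed pair changes $B$.

> **Algorithm 1: Secant correction with shrinkage**
>
> **Input:** $B$ and a failed pair $(s,q)$.
>
> 1. If $q^\top s>s^\top Bs$, set $B'=B+\dfrac{qq^\top}{q^\top B^{-1}q}$. Otherwise set $B'=B-\dfrac{Bss^\top B}{2s^\top Bs}$.
> 2. If $\operatorname{rank}(B'-\gamma I)\le2k$, return $B^+=B'$.
> 3. Otherwise write the eigenvalues of $B'$ as $\gamma e^{x_j}$, and let $\theta$ be the smallest nonzero $|x_j|$. Move every nonzero $x_j$ toward zero by $\theta$, keep the eigenvectors, and return the result $B^+$.

Step 1 uses one of the two rank-one terms of BFGS, scaled as in Shor's space dilation [14]. Step 3 applies the shrinkage of Frequent Directions [15], [16] to the matrix logarithm, so that large and small outliers are treated alike.

## 3. Proposed Method

The method runs in epochs. An epoch starts from an *anchor* $(w^0,\phi^0)$ and performs accelerated linearized ADMM steps [17] in a fixed metric $B$. Set $(\bar w^0,\bar\phi^0)=(w^0,\phi^0)$ and
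$$\sigma=64\chi,\qquad T=\lceil100\sqrt{\chi/\nu}\,\rceil,\qquad \eta_\tau=\tfrac2{\tau+1},\qquad \rho_\tau=\tfrac\sigma\tau .$$
For $\tau=1,\dots,T$, pool $a$ computes
$$\begin{aligned}
y_a^\tau&=(1-\eta_\tau)\bar w_a^{\tau-1}+\eta_\tau w_a^{\tau-1},\\
h_a^\tau&=\nabla F_a(y_a^\tau)+\phi_a^{\tau-1}+\rho_\tau B(Lw^{\tau-1})_a,\\
w_a^\tau&=w_a^{\tau-1}-(2\rho_\tau B)^{-1}h_a^\tau,\\
\phi_a^\tau&=\phi_a^{\tau-1}+\tfrac{\sigma\tau}{T^2}B(Lw^\tau)_a,\\
\bar w_a^\tau&=(1-\eta_\tau)\bar w_a^{\tau-1}+\eta_\tau w_a^\tau,\\
\bar\phi_a^\tau&=(1-\eta_\tau)\bar\phi_a^{\tau-1}+\eta_\tau\big(\phi_a^{\tau-1}+\rho_\tau B(Lw^\tau)_a\big).
\end{aligned}\tag{5}$$
If $g\ne0$, pool 1 replaces the third line by finding $w_1^\tau$ and $\xi\in\partial g(w_1^\tau)$ such that
$$e^\tau:=h_1^\tau+\xi+2\rho_\tau B(w_1^\tau-w_1^{\tau-1})\quad\text{satisfies}\quad |e^\tau|_{B^{-1}}\le\frac{|w_1^\tau-w_1^{\tau-1}|_B}{2T^2}. \tag{6}$$

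At every step, pool $a$ tests the pair at $y_a^\tau,\bar w_a^\tau$. At the end it tests two *probe* pairs, taken at
$$z_a\pm\tfrac14(\bar w_a^T-w_a^0)\qquad\text{and}\qquad z_a\pm\zeta_a. \tag{7}$$
Here $z_a=\frac12(w_a^0+\bar w_a^T)$ and $\zeta_a=\frac14B^{-1}(\bar\phi_a^T-\phi_a^0)$, except that $\zeta_1=0$ if $g\neq0$.

*Remark*: The usual linear-rate proofs need curvature bounds between an iterate and the unknown solution, and an agent cannot check these. The probes replace them by two local tests, one for primal progress and one for dual progress. Each epoch thus either makes progress or exposes a defect in $B$, in the spirit of [18].

The scalars $\nu$ and $\gamma$ are found by search. A *setting* is a pair
$$\nu=\frac1{512K},\qquad \gamma\in\{2^jm_F:j\in\mathbb Z\}\cap[16m_F,\,32KM_F].$$
Settings are listed in the order $K=1,2,4,\dots$, and by increasing $\gamma$ for each $K$. Put $N=\lfloor10k\ln\kappa_F\rfloor$ and $\beta=1+N\kappa_F$.

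> **Algorithm 2: Pooled quasi-Newton ADMM**
>
> **Initialization:** the first setting, $B=\gamma I$, and the anchor $w_a=w_{\rm in}\in\operatorname{dom}g$, $\phi_a=0$. Repeat:
>
> 1. Run an epoch from the anchor.
> 2. In $D$ exchanges between adjacent pools, spread the first failed pair of the lowest-numbered pool that has one.
> 3. If no pair failed, make $(\bar w^T,\bar\phi^T)$ the anchor.
> 4. Otherwise keep the anchor. If the current setting has had fewer than $N$ corrections, every pool applies Algorithm 1 to the pair from step 2. If it has had $N$, move to the next setting and reset $B=\gamma I$.

A *round* consists of one action by each agent. For asynchronous execution we use a local synchronizer [19]: an active agent performs its round $r$ if it and its neighbors have finished round $r-1$, and otherwise stays idle. No global clock is needed. The estimate $\hat w_i$ of agent $i$ is the primal anchor of its pool.

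*Lemma 1.* Let $0\le k\le bc$. Algorithm 2 can be implemented with $O(cd)$ memory per agent, besides an $O(d)$ buffer per neighbor, at the following costs.

1. A step of (5), a probe, or an exchange in step 2 takes $O(R+1)$ rounds.
2. A call to Algorithm 1 takes $O(k+R+1)$ rounds.
3. Condition (6) is met after $O(1+k^2\log(\beta T))$ Euclidean proximal evaluations. These need no communication if $k\le c$, and $O(R+1)$ rounds each otherwise.

*Proof*: See the Appendix.

Each round uses $O(cd)$ arithmetic, apart from sums over neighbors, scalar root finding in part 2, and the local work of agent $l$ in part 3.

## 4. Convergence analysis

Our only assumption on the costs is that of [1].

*Assumption 1.* Each $f_i$ is $m_f$-strongly convex with an $M_f$-Lipschitz gradient, and $g$ is proper, closed and convex.

We measure the quality of $B$ by the S-divergence [20],
$$S(B,M)=\ln\det\tfrac{B+M}2-\tfrac12\ln\det B-\tfrac12\ln\det M\ \ge0 .$$
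It plays the role of the trace-determinant potential of [21]. The next lemma shows that truncation to rank $2k$ does not undo what has been learned.

*Lemma 2.* Let $M\succ0$ satisfy $\operatorname{rank}(M-\gamma I)\le k$. Suppose every $F_a$ is $16\nu$-strongly convex and $\frac1{16}$-smooth in the norm $|\cdot|_M$. Then any sequence of calls to Algorithm 1 that starts from $B=\gamma I$ has length at most $10\,S(\gamma I,M)$.

*Proof*: See the Appendix.

Let $w^\star$ solve (1). Put $\psi_l=f_l+g$, put $\psi_i=f_i$ for $i\ne l$, and let $\Delta_0=\sum_i(\psi_i(w_{\rm in})-\min\psi_i)$. Define $\Theta=1$ if $g=0$ or $k\le c$, and $\Theta=k^2\log(2km\chi\kappa)$ otherwise.

*Theorem 1.* Let Assumption 1 hold and let $0\le k\le bc$. There are numbers $\Gamma\geq1$ and $r_0$ with
$$\Gamma=O\Big((R+1)\big(\Theta\sqrt{\chi\kappa_k}+D\big)\Big),\qquad r_0=O\big((\Gamma+k)(k+1)\log^3(2\kappa_F)\big),$$
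where the constants are absolute, such that Algorithm 2 has the following properties.

(a) For every activation sequence, an agent that has finished $r$ rounds satisfies
$$|\hat w_i-w^\star|^2\le\frac{\Delta_0}{m_f}\,2^{-(r-r_0)/\Gamma}.$$

(b) Under random activation, after $t$ iterations,
$$\mathbb E\max_i|\hat w_i^t-w^\star|^2\le(m+2)\,2^{r_0/\Gamma}\,\frac{\Delta_0}{m_f}\,e^{-p_{\min}\delta t},\qquad\delta=\frac1{6\Gamma\ln(2d_{\max}+2)}.$$

*Proof*: See the Appendix.

The algorithm is not given $\kappa_k$ or the matrix that attains it. For $m\ge2$, the main cases are as follows. With one pool, $R$ can be taken to be at most the diameter of the network.

| Pools | $g$ | $k$ | Order of $\Gamma$, the rounds per halving of the bound |
|---|---|---|---|
| one | $0$ | $mc$ | $R\sqrt{\kappa_{mc}(f)}\le R\max_i\sqrt{\kappa_c(f_i)}$ |
| one | any | $c$ | $R\sqrt{\kappa_c(f)}$ |
| one | any | $mc$ | $(mc)^2\log(2mc\kappa)\,R\sqrt{\kappa_{mc}(f)}$ |
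| singletons | any | $c$ | $\sqrt{\chi\,\kappa_c(f_1,\dots,f_m)}+D$ |

The first two rows never exceed the optimal first-order cost $R\sqrt{\kappa_0(f)}$ of [5], and they can be smaller by an arbitrarily large factor. If $mc\ge d$, the first row competes with every positive definite preconditioner.

In the notation of [1, Theorem 1], the first and third entries of the minimum defining $\delta$ are at most $m_f/\mu_\theta$ and $\mu_\theta/M_f$. Hence their $\delta$ is at most $\kappa^{-1/2}$ for every $c$. Its positivity also requires $\zeta>1/M_f$ and $\epsilon>\zeta(\tau^t)^2$. The upper bound supplied there for $\tau^t$ exceeds $2(M_f+\epsilon)$, so it does not imply this condition. Theorem 1 gives a positive rate for every instance.

*Limitations*: Theorem 1 concerns Algorithm 2, not the iteration of [1]. Our agents wait for lagging neighbors, share failed pairs once per epoch, and use a tree inside each pool. The bound is R-linear, and its constants are large. We do not know how far $\Theta$ can be reduced.

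## 5. Examples

We give two analytical examples and report no numerical experiments.

**Private stiff directions.** Let $g=0$ and
$$f_i(w)=\ell_i(w)+\tfrac\varrho2|A_iw-y_i|^2,\qquad A_i\in\mathbb R^{c\times d}.$$
Here $\ell_i$ is $1$-strongly convex and $K$-smooth. It may be a ridge-regularized Huber loss, whose Hessian is discontinuous. Agents see only $\nabla f_i$.

The matrix $I+\varrho A_i^\top A_i$ shows that $\kappa_c(f_i)\le K$. By (3), one pool achieves $\Gamma=O(R\sqrt K)$ uniformly in $\varrho$, and $r_0$ is polylogarithmic in $\varrho$.

Suppose that the stacked matrix $A$ has rank $mc\le d/2$. Then
$$\kappa_k(f)\ge\frac{\varrho\,\sigma_{\min}(A)^2}{mK}\qquad\text{for every }k<mc .$$
Indeed, the $\mu$-eigenspace of an optimal $Q$ has codimension less than $mc$. It meets $\ker A$ nontrivially, which gives $\mu\le mK$. It also meets the row space of $A$ nontrivially, which gives $\kappa_k(f)\mu\ge\varrho\,\sigma_{\min}(A)^2$.

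Thus the bounds of [5]–[8] grow like $\sqrt\varrho$. So does the accelerated bound for every preconditioner of rank below $mc$.

**The start-up cost.** Take a path with $m=3h$ agents. Let $g=0$, $w_{\rm in}=0$, $d=2hc$ and $\varrho=2md^2$. Write $w(j)$ for the coordinates of $w$, with $w(0):=1$, and set
$$f_i(w)=\tfrac12|w|^2+\tfrac\varrho2\sum_{j\in I_i}\big(w(j)-w(j-1)\big)^2 .$$
Split the odd indices evenly among the first $h$ agents and the even indices evenly among the last $h$. The middle agents get none. Then $\kappa_c(f_i)=1$.

Clipping shows that $0\le w^\star(j)\le1$. The optimality conditions give
$$\varrho\big(w^\star(j-1)-w^\star(j)\big)=m\sum_{j'\ge j}w^\star(j')\le md,$$
so $w^\star(j)\ge\frac12$ for all $j$.

Consider any method in which an agent makes a coordinate nonzero only after seeing it nonzero in a gradient or a message. As in the chain argument of [5], coordinates are reached in order, and each new one requires crossing the $h$ middle agents. An error below $|w^\star|^2/8$ requires more than $d/2$ nonzero coordinates, and hence at least $cm^2/9$ rounds.

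With one pool, Theorem 1 reaches this accuracy in $O(c^2m^2\log^3(2mc))$ rounds. For fixed $c$, its start-up cost is therefore tight up to logarithms among such methods.

## References

[1] Y. Li, P. G. Voulgaris, N. M. Freris, "A communication efficient quasi-Newton method for large-scale distributed multi-agent optimization," arXiv:2201.03759.

[2] Y. Li, P. G. Voulgaris, D. M. Stipanović, N. M. Freris, "Communication efficient curvature aided primal-dual algorithms for decentralized optimization," arXiv:2204.06380.

[3] L. Wang, H. Wu, H. Zhang, "A decentralized primal-dual method with quasi-Newton tracking," arXiv:2304.01614.

[4] H. Wu, L. Wang, "An adaptive decentralized quasi-Newton method with stepsizes independent of the local-update budget," arXiv:2606.09070.

[5] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," ICML, 2017.

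[6] D. Kovalev, A. Salim, P. Richtárik, "Optimal and practical algorithms for smooth and strongly convex decentralized optimization," arXiv:2006.11773.

[7] T. Cao, X. Chen, G. Scutari, "DCatalyst: A unified accelerated framework for decentralized optimization," arXiv:2501.18114.

[8] A. Nabli, E. Oyallon, "DADAO: Decoupled accelerated decentralized asynchronous optimization," ICML, 2023.

[9] O. Axelsson, G. Lindskog, "On the rate of convergence of the preconditioned conjugate gradient method," Numer. Math., 1986.

[10] Y. Liu, H. Zhao, Y. Xu, P. Yue, C. Fang, "Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization," arXiv:2312.03218.

[11] H. Liu, J. Zhang, A. M.-C. So, Q. Ling, "A communication-efficient decentralized Newton's method with provably faster convergence," arXiv:2210.00184.

[12] R. Jiang, Q. Jin, A. Mokhtari, "Online learning guided curvature approximation: A quasi-Newton method with global non-asymptotic superlinear convergence," COLT, 2023.

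[13] W. Chen, Z. Wang, J. Zhou, "Large-scale L-BFGS using MapReduce," NeurIPS, 2014.

[14] N. Z. Shor, *Minimization Methods for Non-Differentiable Functions*, Springer, 1985.

[15] E. Liberty, "Simple and deterministic matrix sketching," KDD, 2013.

[16] H. Luo, A. Agarwal, N. Cesa-Bianchi, J. Langford, "Efficient second order online learning by sketching," arXiv:1602.02202.

[17] Y. Ouyang, Y. Chen, G. Lan, E. Pasiliao, "An accelerated linearized alternating direction method of multipliers," SIAM J. Imaging Sci., 2015.

[18] Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford, "'Convex until proven guilty': Dimension-free acceleration of gradient descent on non-convex functions," ICML, 2017.

[19] B. Awerbuch, "Complexity of network synchronization," J. ACM, 1985.

[20] S. Sra, "Positive definite matrices and the S-divergence," Proc. AMS, 2016.

[21] R. H. Byrd, J. Nocedal, "A tool for the analysis of quasi-Newton methods with application to unconstrained minimization," SIAM J. Numer. Anal., 1989.

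[22] J. R. Bunch, C. P. Nielsen, D. C. Sorensen, "Rank-one modification of the symmetric eigenproblem," Numer. Math., 1978.

[23] S. Becker, J. Fadili, P. Ochs, "On quasi-Newton forward-backward splitting: Proximal calculus and convergence," SIAM J. Optim., 2019.

[24] O. Fercoq, "Quadratic error bound of the smoothed gap and the restarted averaged primal-dual hybrid gradient," arXiv:2206.03041.

[25] D. Applegate, O. Hinder, H. Lu, M. Lubin, "Faster first-order primal-dual methods for linear programming using restarts and sharpness," arXiv:2105.12715.

## 6. Appendix

We first record two facts about step 1 of Algorithm 1. In the first branch, $q^\top s\le|q|_{B^{-1}}|s|_B$ and $|s|_B^2<q^\top s$, so
$$q^\top s<q^\top B^{-1}q. \tag{8}$$
In the second branch, the Sherman–Morrison formula gives
$$(B')^{-1}=B^{-1}+\frac{ss^\top}{s^\top Bs}. \tag{9}$$

*Lemma 3.* Algorithm 1 preserves $\operatorname{rank}(B-\gamma I)\le2k$ and satisfies $B/4\preceq B^+\preceq4B$. Throughout Algorithm 2, $\beta^{-1}\gamma I\preceq B\preceq\beta\gamma I$.

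*Proof of Lemma 3*: Step 1 raises the rank by at most one, and step 3 lowers it. Also $B/2\preceq B'\preceq2B$, so the ordered eigenvalues change by a factor of at most two. At least $d-2k$ eigenvalues of $B$ equal $\gamma$. If step 3 is executed, exactly $d-2k-1$ eigenvalues of $B'$ do. Hence $\theta\le\ln2$, which gives the factor four.

By (8) and cocoercivity, the first branch adds to $B$ a matrix of norm at most $|q|^2/q^\top s\le M_F\le\kappa_F\gamma$. By (9), the second branch adds to $B^{-1}$ a matrix of norm at most $\nu|s|^2/q^\top s\le\nu/m_F\le\kappa_F/\gamma$. Shrinkage moves eigenvalues toward $\gamma$, and a setting has at most $N$ corrections. ∎

*Proof of Lemma 1*: The head of each pool stores the vectors in (5). The eigenpairs $(\lambda_j,U_j)$ of $B$ with $\lambda_j\neq\gamma$ number at most $\min(2k,d)$. They are divided among the members of the pool, at most $2c$ to each. If $k\le c$, the head keeps them all.

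**Part 1.** In a *pool sum*, the head sends a vector down the tree, each member computes a vector, and the results are added on the way up. This takes $O(R+1)$ rounds. Both $\nabla F_a(x)$ and
$$B^{\pm1}x=\gamma^{\pm1}x+\sum_j(\lambda_j^{\pm1}-\gamma^{\pm1})U_jU_j^\top x$$
are pool sums. So is $(Lw)_a$, after an exchange over one designated edge between each pair of adjacent pools. Spreading a failed pair works in the same way, with a minimum over pool numbers in place of addition.

**Part 2.** Write $B'=B\pm vv^\top$. Append to the $U_j$ the normalized component of $v$ orthogonal to them, if it is nonzero, with eigenvalue $\gamma$. On their span, $B'$ is represented by $\operatorname{diag}(\lambda)\pm zz^\top$, where $z_j=U_j^\top v$. This matrix is described by $O(d)$ numbers, which all members learn in $O(1)$ pool sums.

Each member computes the eigenvalues by the secular equation [22] and applies the shrinkage. It also computes the coefficients of the at most $2c$ surviving eigenvectors assigned to it. Zero entries of $z$ and repeated diagonal entries are deflated by a fixed Householder rule. The remaining eigenvectors are proportional to $(\operatorname{diag}(\lambda)-\lambda'I)^{-1}z$, where $\lambda'$ is the new eigenvalue. This uses $O(cd)$ memory.

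The old vectors are then streamed up and down the tree, and each member accumulates its new ones. Schedule $U_j$ to reach the head at time $R+j$. Each member then forwards at most one vector in each direction per round, and the stream ends after $O(k+R+1)$ rounds.

**Part 3.** As in [23], we reduce (6) to an equation in at most $\min(2k,d)$ variables. Write $B/\gamma=I+VJV^\top$, where $V$ has columns $|\lambda_j/\gamma-1|^{1/2}U_j$ and $J$ is diagonal with entries $\pm1$. Then $\|V\|^2\le\beta$. With $w=w_1^{\tau-1}$ and $\omega=2\rho_\tau\gamma$, define
$$x(z)=\operatorname{prox}_{g/\omega}(w-h_1^\tau/\omega-Vz),\qquad\mathcal A(z)=z-JV^\top(x(z)-w).$$
The point $x(z)$, with the subgradient supplied by the proximal map, has residual $e^\tau=-\omega V\mathcal A(z)$. If $V$ is empty, one evaluation suffices.

The map $\mathcal A$ is $2\beta$-Lipschitz. To show strong monotonicity, split $V\Delta z=v_++v_-$ according to the signs in $J$. Firm nonexpansiveness gives $\Delta x=-P(v_++v_-)$ for some symmetric $0\preceq P\preceq I$. Therefore
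$$\langle\Delta\mathcal A,\Delta z\rangle=|\Delta z|^2+v_+^\top Pv_+-v_-^\top Pv_-\ge|\Delta z|^2-|v_-|^2\ge|\Delta z|^2/\beta .$$

Let $z^\star$ be the zero of $\mathcal A$ and let $\vartheta=|x(z^\star)-w|$. Then $|z^\star|\le\sqrt\beta\,\vartheta$. Condition (6) holds whenever $|\mathcal A(z)|\le|x(z)-w|/(4\sigma T^2\beta^{3/2})$. By the Lipschitz bounds, it therefore holds whenever
$$|z-z^\star|\le\varepsilon:=\vartheta/(16\sigma T^2\beta^{5/2}).$$

If $z=0$ does not satisfy (6), run the ellipsoid method from the ball about zero of radius $2\beta|\mathcal A(0)|$. This radius lies between $2|z^\star|$ and $4\beta^{5/2}\vartheta$. At a center $z$ that violates (6), keep the half-space $\{z':\langle\mathcal A(z),z'-z\rangle\le0\}$.

Such a center has $|z-z^\star|>\varepsilon$. Strong monotonicity and the Lipschitz bound show that the ball of radius $\varepsilon/(2\beta^2)$ about $z^\star$ is never cut. This ball also lies in the initial one. Each cut reduces the logarithm of the volume by $\Omega(1/k)$, so the method stops within $O(k^2\log(\beta T))$ steps; here we used $\sigma\le T^2$.

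Store the rows of the ellipsoid matrix alongside the $U_j$. Each step then needs one proximal evaluation and $O(1)$ pool sums, and it is local if $k\le c$. Padding to the worst-case number of rounds keeps all pools on a common schedule. ∎

*Proof of Lemma 2*: Let $\lambda_j(B)$ be the ordered eigenvalues of $B$. Consider the nonnegative potential
$$\Omega(B)=S(B,M)+\tfrac14\sum_j\big|\ln(\lambda_j(B)/\gamma)\big| .$$
It starts at $S(\gamma I,M)$. We show that each call decreases it by at least $1/10$.

**Step 1.** In the first branch, $B'=B+vv^\top$ with $v^\top B^{-1}v=1$, so the determinant doubles. Cocoercivity gives $q^\top M^{-1}q\le q^\top s/16$. By (8), $v^\top M^{-1}v\le1/16$. Hence $S$ changes by
$$\ln\big(1+v^\top(B+M)^{-1}v\big)-\tfrac12\ln2\le\tfrac1{16}-\tfrac12\ln2 .$$
No eigenvalue decreases, and their logarithms increase by $\ln 2$ in total. Thus $\Omega$ changes by at most $\frac1{16}-\frac14\ln2<-\frac1{10}$.

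In the second branch, $16\nu\,s^\top Ms\le q^\top s<\nu\,s^\top Bs$. The potential is unchanged when $B$, $M$ and $\gamma$ are all inverted. By (9), the preceding calculation applies to the inverses with $v=s/|s|_B$.

**Step 3.** Let $B(t)$, for $0<t<\theta$, be the result of shrinking by $t$. The second term of $\Omega$ has derivative $-(2k+1)/4$. Let $\mathcal V_+$ and $\mathcal V_-$ be the spans of the eigenvectors with eigenvalues above and below $\gamma$. For $X\succ0$, put
$$W_X=B(t)^{1/2}(B(t)+X)^{-1}B(t)^{1/2}.$$
Then $0\prec W_X\prec I$, and $W_X$ is decreasing in $X$. Differentiation gives
$$\frac{d}{dt}S(B(t),M)=\operatorname{tr}_{\mathcal V_+}\big(\tfrac12I-W_M\big)+\operatorname{tr}_{\mathcal V_-}\big(W_M-\tfrac12I\big), \tag{10}$$
where the traces are taken over the indicated subspaces.

Write $M-\gamma I=C_+-C_-$ in positive and negative parts, with ranks $k_++k_-\le k$. We have $W_M\succeq W_{\gamma I+C_+}$, and the latter matrix differs from $W_{\gamma I}$ by rank at most $k_+$. On $\mathcal V_+$ we have $W_{\gamma I}\succeq\frac12I$. Thus $x^\top W_Mx\ge\frac12|x|^2$ on a subspace of $\mathcal V_+$ of codimension at most $k_+$.

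Extend an orthonormal basis of this subspace to a basis of $\mathcal V_+$. Each additional vector contributes at most $1/2$, so the first trace in (10) is at most $k_+/2$. Similarly, $W_M\preceq W_{\gamma I-C_-}$, and $W_{\gamma I}\preceq\frac12I$ on $\mathcal V_-$, so the second trace is at most $k_-/2$. Therefore $\frac d{dt}\Omega\le\frac k2-\frac{2k+1}4<0$. ∎

We turn to the progress made in an epoch. Since $B$ acts on each block and commutes with $E$, every dual vector in (5) has the form $\phi=E^\top\alpha$ for a unique $\alpha\in\operatorname{range}E$. For $u=(w,\alpha)$ with $w_1\in\operatorname{dom}g$, and for any $v=(x,\alpha')$, define
$$G(u;v)=\Psi(w)-\Psi(x)+\langle\alpha',Ew\rangle-\langle\alpha,Ex\rangle,$$
$$\|u\|^2=\nu|w|_B^2+\chi^{-1}|\alpha|_{B^{-1}}^2,\qquad \Phi(u)=\sup_v\Big\{G(u;v)-\tfrac1{32}\|v-u\|^2\Big\}.$$
The function $\Phi\ge0$ is a smoothed duality gap, of the kind used to analyze restarts in [24], [25].

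In the next two proofs we change variables by $w\mapsto B^{1/2}w$ and $\alpha\mapsto B^{-1/2}\alpha$, so that $B=I$. We write $F(w)=\sum_aF_a(w_a)$.

*Lemma 4.* Suppose an epoch has anchor $u$ and output $\bar u$, and all its tests pass. Then $G(\bar u;v)\le\frac1{64}\|v-u\|^2$ for every $v$.

*Proof of Lemma 4*: We adapt the argument of [17], using the tests in place of smoothness. We may assume $x_1\in\operatorname{dom}g$. Put $\Delta^\tau=w^\tau-w^{\tau-1}$, so that $\bar w^\tau-y^\tau=\eta_\tau\Delta^\tau$. Convexity and (4) give
$$\begin{aligned}F(\bar w^\tau)&\le F(y^\tau)+\langle\nabla F(y^\tau),\bar w^\tau-y^\tau\rangle+\eta_\tau^2|\Delta^\tau|^2\\
&\le(1-\eta_\tau)F(\bar w^{\tau-1})+\eta_\tau F(x)+\eta_\tau\langle\nabla F(y^\tau),w^\tau-x\rangle+\eta_\tau^2|\Delta^\tau|^2.\end{aligned}$$
The corresponding bound holds for $g$, with $\xi$ in place of the gradient and no quadratic term. Extend $\xi$ and $e^\tau$ by zero outside block 1; both vanish if $g=0$.

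Let $\tilde\alpha^\tau=\alpha^{\tau-1}+\rho_\tau Ew^\tau$ and $G_\tau=\frac{\tau(\tau+1)}2G(\bar u^\tau;v)$. Multiplying the two bounds by $\tau(\tau+1)/2$ and adding the linear terms yields
$$G_\tau-G_{\tau-1}\le\tau\langle\nabla F(y^\tau)+\xi+E^\top\tilde\alpha^\tau,w^\tau-x\rangle+\tau\langle\alpha'-\tilde\alpha^\tau,Ew^\tau\rangle+2|\Delta^\tau|^2. \tag{11}$$

Put $P=\sigma(2I-L)$, so that $\sigma I\preceq P\preceq2\sigma I$. The primal update says that
$$\nabla F(y^\tau)+\xi+E^\top\tilde\alpha^\tau=e^\tau-P\Delta^\tau/\tau.$$
The first term on the right of (11) therefore equals
$$\tfrac12\big(|x-w^{\tau-1}|_P^2-|x-w^\tau|_P^2-|\Delta^\tau|_P^2\big)+\tau\langle e^\tau,w^\tau-x\rangle .$$
Since $\rho_\tau\ge\sigma\tau/T^2$, the second term is at most
$$\tau\langle\alpha'-\alpha^\tau,Ew^\tau\rangle=\tfrac{T^2}\sigma\langle\alpha'-\alpha^\tau,\alpha^\tau-\alpha^{\tau-1}\rangle\le\tfrac{T^2}{2\sigma}\big(|\alpha'-\alpha^{\tau-1}|^2-|\alpha'-\alpha^\tau|^2\big).$$
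With $Y=\sum_\tau|\Delta^\tau|$, condition (6) and $Y^2\le T\sum_\tau|\Delta^\tau|^2$ give
$$\sum_\tau\tau\langle e^\tau,w^\tau-x\rangle\le\frac{Y(Y+|x-w^0|)}{2T}\le\sum_\tau|\Delta^\tau|^2+\tfrac18|x-w^0|^2 .$$

Now sum (11), noting that $G_0=0$. The coefficient of $\sum_\tau|\Delta^\tau|^2$ is at most $3-\sigma/2<0$. Dividing by $T(T+1)/2$ gives
$$G(\bar u;v)\le\frac{2\sigma+1/4}{T^2}|x-w^0|^2+\frac1\sigma|\alpha'-\alpha^0|^2\le\frac1{64}\|v-u\|^2.\qquad∎$$

*Lemma 5.* Let $u=(w,\alpha)$ and $\bar u=(\bar w,\bar\alpha)$ satisfy $w_1,\bar w_1\in\operatorname{dom}g$ and $\alpha,\bar\alpha\in\operatorname{range}E$. Suppose the probes (7) formed from these points pass, and $G(\bar u;v)\le\frac1{64}\|v-u\|^2$ for all $v$. Then
$$\|\bar u-u\|^2\le16\,\Phi(u),\qquad\Phi(\bar u)\le\tfrac12\Phi(u).$$

*Proof of Lemma 5*: Let $\Delta=\bar w-w$ and $Z=\nu|\Delta|^2+16|\zeta|^2$. Write $\bar\alpha-\alpha=Ex$, choosing $\sum_ax_a=0$ if $g=0$ and $x_1=0$ otherwise. The definition of $\chi$ gives
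$$|Ex|^2=\langle\bar\phi-\phi,x\rangle=4\langle\zeta,x\rangle\le4|\zeta|\sqrt\chi\,|Ex| .$$
Hence $\|\bar u-u\|^2\le Z$.

Apply convexity on the two halves of each segment from $z$ to $w$ and from $z$ to $\bar w$. The terms containing $\nabla F(z)$ cancel, and the first probe gives
$$F(w)+F(\bar w)-2F(z)\ge\big\langle\nabla F(z+\tfrac\Delta4)-\nabla F(z-\tfrac\Delta4),\tfrac\Delta4\big\rangle\ge\tfrac\nu8|\Delta|^2 .$$
Convexity and the second probe give
$$F(z+\zeta)+F(z-\zeta)-2F(z)\le\langle\nabla F(z+\zeta)-\nabla F(z-\zeta),\zeta\rangle\le2|\zeta|^2 .$$

Take $v_\pm=(z\pm\zeta,\frac12(\alpha+\bar\alpha))$ and consider $G(u;v_+)+G(\bar u;v_-)$. Its linear terms add up to $\langle\bar\phi-\phi,\zeta\rangle=4|\zeta|^2$. Its terms in $g$ have a nonnegative sum, because $\zeta_1=0$ when $g\ne0$. Consequently,
$$\tfrac18Z\le G(u;v_+)+G(\bar u;v_-)\le\Phi(u)+\tfrac1{32}\big(\|v_+-u\|^2+\|v_--u\|^2\big).$$
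The last bracket equals $\frac12\|\bar u-u\|^2+2\nu|\zeta|^2\le\frac58Z$. Thus $Z\le16\Phi(u)$, which proves the first claim.

Finally, $\|v-u\|^2\le2\|v-\bar u\|^2+2\|\bar u-u\|^2$ implies $\Phi(\bar u)\le\frac1{32}\|\bar u-u\|^2\le\frac12\Phi(u)$. ∎

*Lemma 6.* Let $\Phi'$ be defined by another norm with $\|\cdot\|^2\le\Lambda\|\cdot\|'^2$, where $\Lambda\ge1$. Then $\Phi'\le\Lambda\Phi$.

*Proof of Lemma 6*: The function $G(u;\cdot)$ is concave and vanishes at $u$. With $\tilde v=u+(v-u)/\Lambda$, it follows that
$$G(u;v)-\tfrac1{32}\|v-u\|'^2\le\Lambda\big(G(u;\tilde v)-\tfrac1{32}\|\tilde v-u\|^2\big).\qquad∎$$

*Proof of Theorem 1*: We bound the number of settings, then the error after a given number of epochs, and then the time these epochs take.

**The search stops.** Let $Q$ and its eigenvalue $\mu$ attain $\kappa_k$. All eigenvalues of $Q$ lie in $[m_F/\kappa_k,M_F]$. Let $K$ be the first power of two with $K\ge\kappa_k$. Choose $\omega\in[16\kappa_k,32\kappa_k)$ so that $\gamma=\omega\mu$ has the form $2^jm_F$.

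Then $\nu=1/(512K)$ and $\gamma$ form a setting, and $M=\omega Q$ satisfies the hypotheses of Lemma 2. At most $k$ eigenvalues of $M/\gamma$ differ from one, and all lie in $[\kappa_F^{-2},\kappa_F^2]$. Summing over these eigenvalues,
$$S(\gamma I,M)=\sum_j\ln\frac{1+\lambda_j}{2\sqrt{\lambda_j}}\le k\ln\kappa_F .$$
A failed pair after $N$ corrections in this setting would contradict Lemma 2. So the algorithm never goes beyond it.

It follows that every setting used has $K<2\kappa_k$ and $T=O(\sqrt{\chi\kappa_k})$. The number of settings used is at most
$$N_{\rm set}=(2+\log_2\kappa_F)(3+2\log_2\kappa_F).$$

**Progress in epochs.** Let $\|\cdot\|_\circ$ and $\Phi_\circ$ correspond to $B=M_FI$ and $\nu=1/\kappa_F$. For these parameters every secant pair passes.

The optimality condition of (1) and connectivity give a saddle point $u^\star=((w^\star,\dots,w^\star),\alpha^\star)$ of (2) with $\alpha^\star\in\operatorname{range}E$. It satisfies $G(u^\star;v)\le0$ for all $v$. Lemma 5 with $\bar u=u^\star$ shows that every anchor satisfies
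$$m_F\sum_a|w_a-w^\star|^2\le16\,\Phi_\circ(u). \tag{12}$$
At the initial anchor, $Ew=0$ and $\alpha=0$, so $\Phi_\circ\le\Delta_0$.

In every setting used, both $\nu\gamma/m_F$ and $M_F/\gamma$ lie in $[1/(64\kappa_F),\kappa_F]$. By Lemma 3, every squared norm in use is within a factor $\Lambda=64\kappa_F\beta$ of $\|\cdot\|_\circ^2$.

An epoch without a failed pair halves $\Phi$, by Lemmas 4 and 5. A correction multiplies $\Phi$ by at most four, by Lemmas 3 and 6. Each setting has at most $N$ corrections and $N+1$ failed epochs. Thus $j$ epochs within one setting multiply $\Phi_\circ$ by at most $2\Lambda^28^N2^{-j}$. By (12), after $j$ epochs in total,
$$m_F\sum_a|w_a-w^\star|^2\le16\,(2\Lambda^28^N)^{N_{\rm set}}\,2^{-j}\Delta_0=2^{j_0-j}\Delta_0,$$
where $j_0=O((k+1)\log^3(2\kappa_F))$.

**Progress in rounds.** By Lemma 1, an epoch together with its exchange takes at most $\Gamma$ rounds, with $\Gamma$ as stated. All calls to Algorithm 1 together take at most $r_1=O((\Gamma+k)NN_{\rm set})$ rounds.

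An agent that has finished $r$ rounds has therefore finished at least $(r-r_1)/\Gamma-1$ epochs. The values computed in a round do not depend on the activation sequence. This proves (a) with $r_0=r_1+(j_0+1)\Gamma$.

**Progress in iterations.** Write $p=p_{\min}$ and $\lambda=\ln(2d_{\max}+2)$. An agent finishes round $r$ at its first activation after it and all its neighbors have finished round $r-1$.

Unroll this recursion. The time at which all agents have finished round $r$ is the maximum, over sequences $i_1,\dots,i_r$ whose consecutive members are equal or adjacent, of the time needed to activate these agents in order. There are at most $m(d_{\max}+1)^r$ such sequences.

For a fixed sequence, each waiting time is conditionally dominated by a geometric variable $X$ with parameter $p$. Since $\mathbb E(1-p/2)^{-X}=2$, Markov's inequality and a union bound give
$$\Pr(\text{some agent has not finished round }r\text{ by iteration }t)\le m\,e^{\lambda r-pt/2}.$$

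Take $r=\lfloor pt/(4\lambda)\rfloor$. On the exceptional event, (a) still bounds the error by $2^{r_0/\Gamma}\Delta_0/m_f$. Hence
$$\mathbb E\max_i|\hat w_i^t-w^\star|^2\le2^{r_0/\Gamma}\frac{\Delta_0}{m_f}\big(2^{-r/\Gamma}+me^{-pt/4}\big)\le(m+2)\,2^{r_0/\Gamma}\frac{\Delta_0}{m_f}\,e^{-pt/(6\lambda\Gamma)}.$$
This proves (b). ∎
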